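# Automata Learning with Unknown Operations on Data Through Inclusion Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aarts, Heidarian, Kuppens, Olsen and Vaandrager showed that a deterministic Mealy machine can be learned through a finite abstraction if it compares data only for equality and remembers only first and last occurrences. We extend their result to machines with additional parameters, each of which is checked against, or output as, one value computed from the history by an *unknown* operation. The operation may come from any class that has an efficient mistake-bounded online algorithm, over a domain with at least three values. Our learner is deterministic. Its running time is polynomial in the sizes of the signature and the abstraction, the mistake bound, and the size of the teacher's answers. For rational affine operations whose coefficients do not depend on the location, the bound on the number of queries does not involve the coefficients. The learner asks the inclusion queries of Aarts et al., with nondeterministic hypotheses. If polynomial-size branching programs can compute pseudorandom functions, then equivalence queries cannot replace these queries, even for affine operations on five parameters.

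## 1 Introduction

Active automata learning builds a model of a system under test (SUT) from experiments and counterexamples [4]. Real systems exchange data. They compare identifiers, and they also verify sequence numbers, lengths and checksums. A learner that does not know how a checksum is computed can hardly construct a message that the SUT accepts. If the SUT reports a failure only much later, the learner cannot even see which value was wrong.

One way to handle data is to place a *mapper* between learner and SUT, which translates concrete messages to a finite alphabet [3]. Aarts et al. [1] construct mappers automatically for deterministic scalarset Mealy machines that record only the first and last value of each parameter. Their Theorems 2 and 3 say that these machines have a finitary, behavior deterministic abstraction, and so can be learned. Operations on data are excluded. The extension to simple or known operations is left open.

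Later algorithms remove the first/last restriction [2, 17] or work over a theory that is supplied in advance [9], such as sums with given constants [10]. Even for equality alone, the worst-case cost of general algorithms is exponential in the number of registers; see [11, 12] for recent developments. For unknown operations, the closest work is that of Groz et al. [13], who obtain guards and output functions by genetic programming. Their method needs no resets, but it assumes that outputs reveal which transition was taken, and it comes without a polynomial bound. Argyros and D'Antoni [6] reduce the learning of symbolic automata to the learning of their predicates. Those automata do not store data.

In this article we give such a reduction for machines that do store data. We add *arithmetic parameters* to the machines of [1]. Each occurrence of an arithmetic parameter has one *expected value*, which is an unknown function of the history. Guards may test whether an input has its expected value, and the result may stay invisible for any number of steps. We prove three results.

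- These machines still have a finite deterministic abstraction (Theorem 1).
- Given an efficient online algorithm for the expected values, the machine can be learned with inclusion queries in time polynomial in the size of this abstraction, the signature, the mistake bound and the teacher's answers (Theorem 2). This covers unknown affine operations, polynomials of fixed degree and affine arithmetic modulo $2^w$, with coefficients independent of the location (Corollary 1).
- Under a standard cryptographic assumption, no learner achieves this with output, reset and equivalence queries alone (Theorem 3).

The class of [1] is the case without arithmetic parameters. We know of no earlier polynomial bound for state machines with unknown arithmetic checks on stored data whose outcomes may be observed with arbitrary delay. The main new ingredient is Lemma 2: an abstract model that explains the SUT through a *wrong* mapper is nevertheless the right abstract model.

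Our teacher is the one defined in [1, Section 3.1]. It is stronger than Angluin's, because hypotheses may be nondeterministic. The algorithm of [1] submits deterministic hypotheses, whereas ours needs the extra freedom. Queries of this kind are known to be powerful. Bshouty et al. [8] learn circuits in randomized polynomial time from subset and superset queries, which they use to simulate an NP oracle. Köbler and Lindner [15] give deterministic learners with a $\Sigma_2^p$ oracle. Those bounds depend on the bit length of the target, constants included. Our auxiliary queries ask only whether a piece of an abstract machine describes the SUT after a given prefix.

Three limitations remain. Each occurrence of a parameter has a single expected value. The abstraction may be exponential in the number of scalarset parameters, as in [1], and in the number of arithmetic parameters of one message. Finally, we report no experiments, and random testing would be a poor substitute for our teacher.

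## 2 Mealy Machines

A *Mealy machine* $\mathcal M=\langle I,O,Q,q_0,\to\rangle$ has inputs $I$, outputs $O$, states $Q$, an initial state $q_0$, and transitions $q\xrightarrow{i/o}q'$. Every state has at least one transition for every input. The machine is *deterministic* if there is always exactly one.

An *observation* is the pair of input and output sequences along a path from $q_0$. We write $\mathcal M\le\mathcal H$ if every observation of $\mathcal M$ is an observation of $\mathcal H$, and $\mathcal M\approx\mathcal H$ if they have the same observations.

**Lemma 1** ([1]). *If $\mathcal M\le\mathcal H$ and $\mathcal H$ is deterministic, then $\mathcal M\approx\mathcal H$.*

Indeed, on each input sequence $\mathcal M$ has at least one observation and $\mathcal H$ has exactly one.

*Example 1.* Our running example has inputs $\mathsf{Register}(id,key)$, $\mathsf{Send}(id',seq,mac)$ and $\mathsf{Commit}$. Write $v^f_p$ and $v^l_p$ for the first and last value of parameter $p$. In arithmetic expressions, a value that does not exist yet is read as $0$. After registration, a $\mathsf{Send}$ is valid if
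$$id'=v^f_{id},\qquad seq=v^l_{seq}+1,\qquad mac=31\,seq+7\,v^f_{key}+5 .$$
Every $\mathsf{Send}$ is answered by $\mathsf{ACK}$. A $\mathsf{Commit}$ is answered by $\mathsf{OK}$ if all $\mathsf{Send}$ messages since the previous $\mathsf{Commit}$ were valid, and by $\mathsf{NOK}$ otherwise. The learner is told none of the three equations.

## 3 Inference of Mealy Machines and of Functions

### 3.1 Inference of Mealy Machines

The teacher holds a deterministic machine $\mathcal M$ and answers the three kinds of queries of [1].

- An *output query* supplies one input and returns the output.
- A *reset query* restores the initial state.
- An *inclusion query* supplies a Mealy machine $\mathcal H$. The answer is *yes* if $\mathcal M\le\mathcal H$. Otherwise it is a *counterexample*, that is, an observation of $\mathcal M$ that $\mathcal H$ does not have.

An *experiment* is a reset followed by output queries. An *equivalence query* is an inclusion query with a deterministic hypothesis. Hypotheses are given as programs. They may use an extra output $\mathsf{err}$, which $\mathcal M$ never produces.

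### 3.2 Predictors

For the operations we use Littlestone's mistake-bound model [16]. Fix a domain $\mathbb D$ with at least three elements. The learner knows three of them, which we call $0,1,2$.

**Definition 1 (Predictor).** Let $\mathcal G$ be a class of functions from a set of *sites* to $\mathbb D$. A *predictor* for $\mathcal G$ is a deterministic algorithm that maintains a total function $\hat g$ from sites to $\mathbb D$, not necessarily in $\mathcal G$. For a target $g\in\mathcal G$, a *correction* is a pair $(\sigma,g(\sigma))$ with $\hat g(\sigma)\ne g(\sigma)$. The predictor changes $\hat g$ only when it receives a correction.

The predictor has *mistake bound* $R$ if, for every target, it can receive at most $R$ corrections. It is *efficient* if updating $\hat g$ and evaluating it at a site take time polynomial in the total size of that site and the corrections received.

## 4 A World with Operations on Data

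A *signature* $\Sigma$ lists input and output event terms $\varepsilon(p_1,\dots,p_j)$, with distinct primitives $\varepsilon$ and distinct parameters. Let $P$ be the set of all parameters. Each is declared either *scalarset*, with values in $\mathbb N$, or *arithmetic*, with values in $\mathbb D$. Despite the name, $\mathbb D$ need not have any algebraic structure.

We fix a known finite set $C$ of scalarset constants. Each scalarset input parameter $p$ has variables $v_p^f$ and $v_p^l$, which hold its first and last value. They start as $\bot$ and are updated when an input is complete. The *scalarset terms* are the constants, $\bot$, these variables, and the scalarset parameters of the current input. We order them in some fixed way.

The *site* of an occurrence of an arithmetic parameter $p$ consists of:

- the name $p$;
- all inputs and outputs exchanged before the current input;
- the part of the current input that precedes the occurrence, which is the whole input if $p$ is an output parameter.

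**Definition 2.** A *scalarset Mealy machine with operations (SMMO)* is a tuple $\langle\Sigma,L,l_0,\Gamma,g\rangle$. Here $L$ is a finite set of locations, $l_0\in L$, and $g$ maps each site to its *expected value* in $\mathbb D$. Each transition in the finite set $\Gamma$ has a source, an input event term, a guard, an output and a target.

- A guard is a Boolean combination of equalities between scalarset terms and atoms $\mathsf{hit}(p)$, for arithmetic parameters $p$ of the input. The atom holds if $p$ has its expected value.
- An output consists of an output primitive and a constant or variable for each of its scalarset parameters, evaluated after the update. Its arithmetic parameters take their expected values.

Exactly one transition must be enabled for each location, input primitive, valuation of the scalarset terms and truth assignment to the atoms $\mathsf{hit}(p)$.

An SMMO defines a deterministic Mealy machine $\mathcal M$. Without arithmetic parameters we obtain the deterministic first/last machines of [1], once variables that hold only constants are absorbed into the locations. The function $g$ is not subject to the first/last restriction. In Example 1, $id$ and $id'$ are scalarset, and $key$, $seq$ and $mac$ are arithmetic.

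We read an input $\varepsilon(d_1,\dots,d_j)$ as the sequence of *tokens* $\varepsilon,d_1,\dots,d_j$. A *prefix* is an initial part of the token sequence of a sequence of inputs. It may end inside an input.

**Definition 3 (Abstraction).** The abstraction $\alpha$ replaces tokens as follows.

- A primitive is kept.
- A scalarset value is replaced by the first term that holds it, among the terms available before it is read. If there is none, it is replaced by $\mathsf{new}$.
- An arithmetic value is replaced by $\mathsf{hit}$ if it is the expected value, and by $\mathsf{miss}$ otherwise.

Let $X$ be the set of all primitives of inputs, scalarset terms, and the symbols $\mathsf{new},\mathsf{hit},\mathsf{miss}$. The abstraction $\hat\alpha$ is defined in the same way, with a guess $\hat g$ in place of $g$.

If the last token of a prefix $u$ completes an input, let $\mathrm{out}(u)$ be the resulting output, with arithmetic values erased and each scalarset value replaced by the first term that holds it. Otherwise let $\mathrm{out}(u)=-$.

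The *type* $\tau(u)$ records which parameter is read next, if any, and which available scalarset terms have equal values.

The learner can compute $\tau(u)$, and it obtains $\mathrm{out}(u)$ by one experiment. It cannot compute $\alpha(u)$. The following theorem extends Theorems 2 and 3 of [1] for the full abstraction table. Its scalarset part is their symmetry argument.

**Theorem 1.** *Consider an SMMO with $n$ locations, $s$ scalarset input parameters, and at most $a$ arithmetic parameters in each input.*

1. *The abstract tokens that can follow a prefix depend only on its type. The type and the next abstract token determine the next type.*
2. *There is a deterministic machine, with transitions for exactly the possible abstract tokens, whose last output on $\alpha(u)$ is $\mathrm{out}(u)$ for every nonempty prefix $u$. Its state determines $\tau(u)$, and its number of states is at most*
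$$n\,(|P|+1)\,2^a\,(3s+|C|+1)^{3s}.$$

*Proof.* Between inputs, every input primitive is possible. At a scalarset parameter, the possible tokens are $\mathsf{new}$ and the first term of each equality class other than that of $\bot$. The token tells which class the parameter joins. At an arithmetic parameter, both $\mathsf{hit}$ and $\mathsf{miss}$ are possible, and they lead to the same type. When an input is complete, each of its scalarset parameters $p$ is copied to $v^l_p$, and also to $v^f_p$ if that variable equals $\bot$. The old equalities determine the new ones. This proves (1).

For (2), take as states the triples of a location, a type, and the $\mathsf{hit}$/$\mathsf{miss}$ tokens of the unfinished input. Together with the last token of an input, such a triple determines all atoms of all guards. Hence it determines the transition, the next location and the abstract output. There are at most $|P|+1$ reading positions. An equality relation is specified by naming, for each of at most $3s$ variables and parameters, the first term of its class. This gives the bound. ∎

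Remove the unreachable states of this machine, and merge states that have the same type and the same future outputs. Call the result $\mathcal B$. Its number $N$ of states is the *size of the abstraction*.

*Example 2.* The finiteness of this abstraction fails with two expected values. Let $p$ and $q$ belong to different inputs and have expected values $v_p^l+1$ and $v_q^l+1$. Let a third parameter be compared with both $v_p^l$ and $v_q^l$. After $i$ hits of $p$ and $j$ hits of $q$, a value that matches both exists exactly when $i=j$. So the set of possible abstract words is not regular.

We can now state the main result.

**Theorem 2.** *Let $\Pi$ be a predictor for $\mathcal G$ with mistake bound $R$. There is a deterministic learner that, given only $\Sigma$, $C$ and $\Pi$, finds a deterministic machine equivalent to any SMMO with $g\in\mathcal G$.*

*Let $N$ be the size of the abstraction, let $m$ be the largest number of input tokens in a counterexample to an equivalence query, and put $h^*=m+2N+R$. The learner uses*

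- *at most $2N+R$ equivalence queries;*
- *$O(|X|\,N(N+R)\,h^*)$ other inclusion queries;*
- *$O(|X|\,(N+R)\,h^*)$ experiments, each of length at most $h^*$.*

*If $\Pi$ is efficient, the running time is polynomial in $N$, $R$, $m$, the sizes of $\Sigma$ and $C$, and the largest bit length of a data value returned by the teacher.*

The proof is in Section 5. To apply the theorem, define the *context* of a site as the vector consisting of $1$, the first and last earlier values of all input and output parameters, and the values of the current input that belong to the site. Missing values count as $0$. A context has at most $D=3|P|+1$ entries. Call $g$ *affine* if each arithmetic parameter $p$ has one coefficient vector $c_p$ such that its expected value in context $\phi$ is $c_p\cdot\phi$.

**Corollary 1.** *Theorem 2 applies, with an efficient predictor, to the following classes.*

1. *Affine $g$ with rational coefficients and values in $\mathbb D\in\{\mathbb N,\mathbb Z,\mathbb Q\}$, with $R=|P|D$.*
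2. *The same with polynomials in the context of fixed degree $\delta$, with $R=|P|D^\delta$.*
3. *Affine $g$ over $\mathbb D=\mathbb Z/2^w$, with $R=|P|Dw$.*

*In (1) and (2), the bounds on the numbers of queries do not involve the coefficients.*

*Proof.* We use the standard span argument; see [14] for modules. For each $p$, store the equations $c_p\cdot\phi=d$ given by the corrections, and predict with any solution $\hat c_p$. Replace a prediction outside $\mathbb D$ by $0$. A solution can be found in polynomial time, both over $\mathbb Q$ and modulo $2^w$.

If $\phi$ is a linear combination of stored contexts, then $\hat c_p\cdot\phi=c_p\cdot\phi$. So every correction enlarges the span of the stored contexts. Over $\mathbb Q$ this happens at most $D$ times for each parameter. Over $\mathbb Z/2^w$ each enlargement at least doubles the size of the span, so it happens at most $Dw$ times. For (2), replace the context by the vector of its at most $D^\delta$ monomials. ∎

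When $s$ and $a$ are bounded, Theorem 1 makes $N$ polynomial in the size of the SMMO, however many kinds of messages there are. For wide messages, $N$ can be much smaller than that bound.

*Example 3.* Give the login procedure of [1] $j$ fields instead of two. The full table of [1] then has $(4j+1)^j$ abstract $\mathsf{Login}$ inputs. Now declare all parameters arithmetic, with $\mathbb D=\mathbb N$. Within a message, $\mathcal B$ only needs to remember its location, its position, and whether all fields so far were hits. Thus $N=O(j)$ and $R=O(j^2)$. The learner is not told which fields are compared.

## 5 Counterexample-Guided Abstraction Refinement

A counterexample may be caused by a wrong abstract machine or by a wrong expected value at any of its positions. We need to separate these causes, because the predictor must receive only true corrections. We do so by certifying pieces of the abstract machine, working backward from a horizon.

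### 5.1 Diagrams

**Definition 4.** For each type there is one *diagram* of depth $0$, a leaf. A diagram $T$ of type $\tau$ and depth $k>0$ assigns an *entry* $T(x)=(y,T')$ to each abstract token $x$ possible in $\tau$. Here $T'$ is a diagram of depth $k-1$ and of the next type. The label $y$ is an abstract output if $x$ completes an input, and $-$ otherwise.

The *true diagram* $\beta_k(u)$ is the unfolding of $\mathcal B$ to depth $k$ from the state reached on $\alpha(u)$.

Diagrams are stored with equal subdiagrams shared, as for decision diagrams [7]. For each $k$ there are at most $N$ true diagrams of depth $k$.

Fix a prefix $u$ and a guess $\hat g$. For a concrete token $d$ that can follow $u$, write $x(d)$ and $\hat x(d)$ for its abstractions under $\alpha$ and $\hat\alpha$. By Theorem 1,
$$\beta_k(u)(x(d))=\big(\mathrm{out}(ud),\ \beta_{k-1}(ud)\big).\tag{1}$$

**Definition 5.** Let $T$ have type $\tau(u)$. If $T$ is a leaf, it *fits* $u$. Otherwise $T$ *fits* $u$ if, for every concrete token $d$ that can follow $u$, the entry $T(\hat x(d))$ has label $\mathrm{out}(ud)$ and a diagram that fits $ud$.

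So a diagram of depth $k$ fits $u$ when, read through the current guess, it predicts the abstract outputs of the next $k$ tokens.

One inclusion query decides this. The hypothesis keeps the history and evaluates $\hat g$ on it. Suppose the tokens read extend $u$, and the current input ends at one of the positions $|u|+1,\dots,|u|+k$. Then the hypothesis allows only $\mathsf{err}$ and the outputs whose abstraction is the one prescribed by $T$. In every other situation it allows all outputs. The teacher says *yes* exactly when $T$ fits $u$. Otherwise, the first token after $u$ in the counterexample violates the condition of Definition 5. We call this token a *witness*.

**Lemma 2.** *Whatever $\hat g$ is, a diagram $T$ of depth $k$ that fits $u$ equals $\beta_k(u)$.*

*Proof.* We use induction on $k$. The case $k=0$ is immediate. Let $k>0$ and write $\beta=\beta_k(u)$. By Definition 5, the induction hypothesis and (1),
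$$T(\hat x(d))=\beta(x(d))\quad\text{for every token $d$ that can follow $u$.}\tag{2}$$

If the next token is not arithmetic, then $\hat x(d)=x(d)$, and every possible abstract token arises from some $d$. So $T=\beta$.

Otherwise, let $e$ be the expected value and $\hat e$ the guessed one. Since $|\mathbb D|\ge3$, some $d$ differs from both, and (2) gives $T(\mathsf{miss})=\beta(\mathsf{miss})$. If $e=\hat e$, then taking $d=e$ gives $T(\mathsf{hit})=\beta(\mathsf{hit})$. If $e\neq\hat e$, then taking $d=\hat e$ and $d=e$ gives the first and last equality in
$$T(\mathsf{hit})=\beta(\mathsf{miss})=T(\mathsf{miss})=\beta(\mathsf{hit}).$$
In both cases $T=\beta$. ∎

### 5.2 Refinement

The learner keeps a *library* of diagrams, initially empty. Every diagram in it has fitted some prefix under some guess. By Lemma 2 these are true diagrams, so the library can be kept when $\hat g$ changes.

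In Algorithm 1, `Entry(d)` abbreviates the pair `(out(ud), Identify(ud, k-1))`. It costs one experiment and one recursive call.

**Algorithm 1** Abstraction refinement

```
Identify(u, k)
 1  if k = 0 then return the leaf of type τ(u)
 2  for each T in the library of depth k and type τ(u) do
 3      if T fits u then return T
 4  if the next token is not arithmetic then
 5      for each possible abstract token x do
 6          choose a token d with x(d) = x;  T(x) := Entry(d)
 7  else
 8      T(miss) := the majority of Entry(0), Entry(1), Entry(2)
 9      T(hit)  := T(miss)
10  while T does not fit u do
11      let d be the witness;  E := Entry(d)
12      if ĝ does not predict d at the site following u then
13          send this site and d to Π, and abandon all pending calls
14      T(hit) := E
15  add T to the library and return T
```

In line 6, the token $\mathsf{new}$ is realized by the least natural number that no scalarset term holds.

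**Lemma 3.** *A call* `Identify(u, k)` *either returns a diagram that fits $u$, or is abandoned because a valid correction has been sent to $\Pi$. Line 12 is reached only at arithmetic tokens. The call itself asks at most $N+2$ inclusion queries and makes at most $|X|+2$ recursive calls.*

*Proof.* We use induction on $k$. A diagram is returned only if it fits. The guess $\hat g$ does not change during a call that has not been abandoned. If a recursive call is abandoned, so is the present one. By the induction hypothesis, Lemma 2 and (1), every completed evaluation of `Entry(d)` yields $\beta(x(d))$, where $\beta=\beta_k(u)$.

Suppose line 11 completes. The pair $E$ satisfies the condition of Definition 5 for $d$. The entry $T(\hat x(d))$ does not, because $d$ is a witness. Hence
$$\beta(x(d))=E\ne T(\hat x(d)).\tag{3}$$

*The next token is not arithmetic.* After line 6 we have $T=\beta$, and $\hat x(d)=x(d)$ for all $d$. So (3) is impossible. Either $T$ fits, or the recursive call in line 11 is abandoned.

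*The next token is arithmetic.* At least two of $0,1,2$ are misses. So the majority in line 8 exists, and after line 9 both entries of $T$ equal $\beta(\mathsf{miss})$. If line 11 completes for a first time, (3) gives $\beta(x(d))\ne\beta(\mathsf{miss})$. Therefore $d$ is the expected value. If $\hat g$ does not predict it, line 13 sends a valid correction.

Otherwise $\hat g$ is right at this site, and line 14 makes $T=\beta$. From then on (3) is impossible. So either the second test in line 10 succeeds, or the next recursive call is abandoned.

The library has at most $N$ diagrams of depth $k$, and line 10 is tested at most twice. There are at most $|X|+1$ recursive calls in the first case and at most $5\le|X|+2$ in the second. ∎

*Example 4.* In Example 1, suppose $\hat g$ is constantly $0$ and the library is empty. Let $k=2$, and let $u$ consist of $\mathsf{Register}(1,2)$ followed by the tokens $\mathsf{Send},1,1$. For each of the values $0,1,2$ of $mac$, a subsequent $\mathsf{Commit}$ gives $\mathsf{NOK}$. The diagram built in lines 8 and 9 claims this for all values. The only witness is $50$, which becomes a correction.

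### 5.3 From Diagrams to a Model

We turn a true diagram into a machine by the classical folding construction of Trakhtenbrot and Barzdin [20].

Let $T=\beta_h(\epsilon)$ and $k=\lfloor h/2\rfloor$. For a possible abstract word $z$ of length at most $k$, let $T/z$ be the subdiagram reached by $z$, cut off at depth $k$. Start with the single state $\epsilon$. In breadth-first order, consider each state $z$ of length less than $k$ and each possible next token $x$. If $T/zx=T/z'$ for an existing state $z'$, let $x$ lead from $z$ to $z'$. Otherwise let it lead to a new state $zx$. Take the output from $T$. Call the result $\mathrm{Fold}(T)$.

**Lemma 4.** *$\mathrm{Fold}(T)$ has at most $N$ states. If $h\ge2N$, it is isomorphic to $\mathcal B$.*

*Proof.* Distinct states of $\mathrm{Fold}(T)$ have distinct diagrams, so they reach distinct states of $\mathcal B$. This gives the first claim. The states form a prefix-closed set of words, so their lengths are at most $N-1$.

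Partition the states of $\mathcal B$ by their diagrams of depth $j$. These partitions become finer as $j$ grows. Once two successive partitions agree, all later ones do. Hence depth $N-1$ separates all states.

If $k\ge N$, it follows that $T/z=T/z'$ exactly when $z$ and $z'$ reach the same state of $\mathcal B$. Moreover, every state of the construction is processed. So the construction is a complete breadth-first search of $\mathcal B$. ∎

The *concretization* $\gamma_{\hat g}(\mathcal H)$ of an abstract machine $\mathcal H$ adapts the operator of [1, 3] to tokens. It abstracts each input using $\hat g$ and feeds the tokens to $\mathcal H$. It makes the last abstract output concrete by evaluating its scalarset terms and filling in the arithmetic parameters with $\hat g$. If a transition of $\mathcal H$ is missing, it outputs $\mathsf{err}$ from then on. This is a deterministic Mealy machine.

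*Proof of Theorem 2.* The learner starts with $h=1$ and repeats the following round.

1. Call `Identify(ε, h)`, restarting after each correction, until it returns a diagram $T$.
2. Submit $\gamma_{\hat g}(\mathrm{Fold}(T))$. Stop if the answer is *yes*.
3. Cut the counterexample after its first wrongly predicted output, and let $u$ be its input token sequence. If an arithmetic value in that output differs from the prediction of $\hat g$ at its site, send one such correction to $\Pi$. Set $h:=\max(h+1,|u|)$.

All corrections are valid, by Lemma 3 and Definition 2. So there are at most $R$ of them. If the learner stops, its hypothesis is equivalent to $\mathcal M$ by Lemma 1.

*Number of rounds.* In round $i$ we have $h\ge i$. By Lemmas 2–4, from round $2N$ on the hypothesis is $\gamma_{\hat g}(\mathcal B)$. Suppose such a round fails and step 3 sends no correction. Before the first wrong output, the hypothesis and $\mathcal M$ have the same history. If their abstract outputs agreed at the end of $u$, their concrete outputs would agree too. So the last output of $\mathcal B$ on $\hat\alpha(u)$ differs from $\mathrm{out}(u)$.

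The new horizon is at least $|u|$. Hence $\beta_h(\epsilon)$ does not fit $\epsilon$ under the present guess. By Lemma 2 no diagram of depth $h$ fits, and by Lemma 3 the next call produces a correction.

Thus every failed round from round $2N$ on leads to a correction before the next equivalence query. There are at most $2N+R$ rounds, and always $h\le h^*$.

*Number of calls.* Say that a call is *expanded* if it reaches line 4. An expanded call that returns adds a new diagram to the library. Indeed, no library diagram of its depth fitted in line 3, its recursive calls add only shallower diagrams, and $\hat g$ has not changed. By Lemma 2 the library contains at most $Nh^*$ diagrams. So at most $Nh^*$ expanded calls return.

Each correction abandons at most $h^*$ pending calls. Hence there are at most $(N+R)h^*$ expanded calls in all. Only these make recursive calls, and there are at most $2N+2R$ outermost calls. By Lemma 3 the total number of calls is at most
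$$2N+2R+(|X|+2)(N+R)h^* .$$
Each call needs at most $N+2$ inclusion queries and one experiment. That experiment also supplies the outputs that occur in the site of line 12. The query bounds follow.

*Running time.* The library has polynomial size. Truncated diagrams can be compared in polynomial time by dynamic programming on pairs of nodes. A hypothesis is described by $\hat g$ together with either a prefix and a shared diagram, or a machine with at most $N$ states.

Every value in a prefix is one of $0,1,2$, a constant, a natural number at most $3|P|+|C|$, or a value returned by the teacher. In particular, values computed by $\hat g$ are never inserted by the learner. So all sites and corrections have polynomial size, and an efficient predictor takes polynomial time. ∎

## 6 The Need for Inclusion Queries

We now show that nondeterministic hypotheses cannot be avoided. We assume a pseudorandom function family $f_\kappa:\{0,1\}^\lambda\to\{0,1\}$ whose members have branching programs of polynomial size $t=t(\lambda)$. Pseudorandomness means that no probabilistic polynomial-time algorithm with oracle access distinguishes $f_\kappa$, for random $\kappa$, from a random function with non-negligible advantage. Naor and Reingold [18] construct pseudorandom functions in $\mathrm{TC}^0$, and hence with such programs, under the decisional Diffie–Hellman assumption.

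As in [4], a learner runs in polynomial time if, at every moment, its time is polynomial in the size of the target and of the counterexamples received so far. Its hypotheses must be evaluable in polynomial time. It must obtain the answer *yes* with probability at least $2/3$ against every teacher.

**Theorem 3.** *Under this assumption, neither of the following classes of SMMOs has a randomized polynomial-time learner that uses only output, reset and equivalence queries. In both classes all parameters are arithmetic, inputs have at most one parameter, and outputs have none.*

1. *Machines over $\mathbb N$ in which the expected value of each parameter is $0$ or one fixed variable $v^l_p$.*
2. *Machines over $\mathbb Z$ with affine $g$ and a fixed signature with five parameters.*

With inclusion queries, both classes are learnable in polynomial time by Theorem 1 and Corollary 1. The machines used for (1) are also first/last machines in the sense of [1]. So the separation already occurs inside their class.

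The proof repeats the input of a branching program, as in Pitt and Warmuth [19]. It then makes experiments useless, as Angluin and Kharitonov [5] do with signatures. Here the unknown expected values play the role of the signatures.

*Proof.* Each target reads inputs in a prescribed order, ending with $\mathsf{End}$. These inputs carry bits $z_1,\dots,z_J$, where $J=t\lambda$. The location holds a node of the branching program for $f_\kappa$. If this node tests variable $i$ and a bit $z_j$ with $j\equiv i\pmod\lambda$ arrives, the machine follows the corresponding edge. On $z=x^t$, the $t$-fold repetition of $x$, it therefore computes $f_\kappa(x)$.

Some checks are *mandatory*. Every output is $\mathsf{NOK}$, except that $\mathsf{End}$ gives $\mathsf{OK}$ if the order was followed, all mandatory checks were hits, and the program accepted. After $\mathsf{End}$ the machine stays in a sink. Polynomially many locations suffice.

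*Class (1).* The first inputs are $\mathsf B_j(b_j)$ for $j\le J$, with expected value $0$. Put $z_j=0$ for a hit and $z_j=1$ for a miss. Then, for each $j\le J-\lambda$, there follows a *lock* of $\lambda$ inputs $\mathsf Y_{j,i}(y_{j,i})$ with mandatory checks. An independent secret random bit decides whether $y_{j,i}$ is expected to equal $v^l_{b_j}$ or $v^l_{b_{j+\lambda}}$.

Call the lock *idle* if $b_j=b_{j+\lambda}$. If all locks are idle, then $z=x^t$ for some $x$.

*Class (2).* Choose a secret $\mu$ uniformly in $\{1,\dots,2^\lambda\}$, and let $K=\sum_{i<t}2^{\lambda i}$. The inputs are as follows, and all checks except the first are mandatory.

| Input | Expected value | Position |
|---|---|---|
| $\mathsf B(b)$ | $0$ | once for each bit; a hit means 0 and a miss means 1 |
| $\mathsf Y(y)$ | $\mu\,(v^l_b-1)$ | directly after each miss of $b$ |
| $\mathsf A(r)$ | $2v^l_r+v^l_b$ | at the end of each bit |
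| $\mathsf S(c)$ | $v^l_r$ | after the first $\lambda$ bits |
| $\mathsf Y'(y')$ | $\mu\,(v^l_r-Kv^l_c)$ | after all $J$ bits |

The locks are the occurrences of $\mathsf Y$ and $\mathsf Y'$. A lock is *idle* if the factor multiplying $\mu$ is $0$.

Suppose all locks are idle and all mandatory checks are hits. Then each $b$ equals the bit it carries. So the final $r$ is the number with binary representation $z$, and $c$ is the number given by the first $\lambda$ bits $x$. The equation $r=Kc$ forces $z=x^t$.

*Simulation.* In both classes, the expected values in an idle lock do not depend on the secret. For a fixed input sequence, a lock that is not idle is passed with probability at most $2^{-\lambda}$ over the secret. For each $x$ there is also a *canonical* input sequence of polynomial size, computable from $x$ alone. It carries $x^t$, makes all locks idle and passes all mandatory checks. Its last output is $\mathsf{OK}$ exactly when $f_\kappa(x)=1$.

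Suppose a learner exists. Let $q(\lambda)$ be a polynomial that bounds its time on these targets as long as all counterexamples are canonical. Given an oracle $f$, run the learner for $q$ steps as follows.

- Answer output queries as the target would, but use $f$ for the branching program and treat every lock that is not idle as failed. The program's result is then needed only when $z=x^t$, where it is $f(x)$.
- At an equivalence query, draw $\lambda$ random strings $x$ and evaluate the hypothesis on their canonical sequences. If it disagrees with the simulation on one of them, return that observation. Otherwise stop and accept.

Reject if the learner stops or runs out of time before acceptance.

If $f$ is a random function, then except with negligible probability the drawn strings are distinct and have not been queried before. A hypothesis passes the test on such strings with probability at most $2^{-\lambda}$. So the acceptance probability is negligible.

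Now let $f=f_\kappa$, and choose the secret at random. The simulated run is independent of the secret. An experiment is answered wrongly only if it passes its first non-idle lock. Hence all simulated answers agree with the real target, except with probability at most $q2^{-\lambda}$.

Compare this run with a real teacher that first looks for a canonical counterexample by the same sampling, and otherwise gives any correct answer. Apart from the exceptional event, the two runs coincide until sampling first finds no counterexample. A successful learner reaches that point, and does so within $q$ steps. So the acceptance probability is at least $2/3-q2^{-\lambda}$. This contradicts pseudorandomness. ∎

## References

1. F. Aarts, F. Heidarian, H. Kuppens, P. Olsen, and F. Vaandrager. Automata learning through counterexample guided abstraction refinement. In *FM*, 2012.
2. F. Aarts, P. Fiterău-Broştean, H. Kuppens, and F. Vaandrager. Learning register automata with fresh value generation. In *ICTAC*, 2015.
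3. F. Aarts, B. Jonsson, and J. Uijen. Generating models of infinite-state communication protocols using regular inference with abstraction. In *ICTSS*, 2010.
4. D. Angluin. Learning regular sets from queries and counterexamples. *Inf. Comput.*, 75(2), 1987.
5. D. Angluin and M. Kharitonov. When won't membership queries help? *JCSS*, 50(2), 1995.
6. G. Argyros and L. D'Antoni. The learnability of symbolic automata. In *CAV*, 2018.
7. R.E. Bryant. Graph-based algorithms for Boolean function manipulation. *IEEE Trans. Computers*, 35(8), 1986.
8. N.H. Bshouty, R. Cleve, R. Gavaldà, S. Kannan, and C. Tamon. Oracles and queries that are sufficient for exact learning. *JCSS*, 52(3), 1996.
9. S. Cassel, F. Howar, B. Jonsson, and B. Steffen. Active learning for extended finite state machines. *Formal Aspects Comput.*, 28(2), 2016.
10. P. Fiterău-Broştean and F. Howar. Learning-based testing the sliding window behavior of TCP implementations. In *FMICS-AVoCS*, 2017.
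11. P. Fiterău-Broştean, B. Jonsson, K. Sagonas, and F. Tåquist. Leveraging restrictions to optimize register automata learning. arXiv:2611.25186, 2026.
12. H. Fujinami. Efficient nominal automata computation with strong nominal sets. arXiv:2611.22327, 2026.
13. R. Groz, G. Vega, A. Simao, C. Oriat, N. Walkinshaw, and M. Foster. Active inference of extended finite state machine models with registers and guards. arXiv:2604.21378, 2026.
14. D. Helmbold, R. Sloan, and M.K. Warmuth. Learning integer lattices. *SIAM J. Comput.*, 21(2), 1992.
15. J. Köbler and W. Lindner. Oracles in $\Sigma_2^p$ are sufficient for exact learning. In *ALT*, 1997.
16. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4), 1988.
17. J. Moerman, M. Sammartino, A. Silva, B. Klin, and M. Szynwelski. Learning nominal automata. In *POPL*, 2017.
18. M. Naor and O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51(2), 2004.
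19. L. Pitt and M.K. Warmuth. Prediction-preserving reducibility. *JCSS*, 41(3), 1990.
20. B.A. Trakhtenbrot and Ya.M. Barzdin. *Finite Automata: Behavior and Synthesis*. North-Holland, 1973.
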